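# STRONG FENCHEL DUALITY ON CLOSED NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal observed that Fenchel's dual has no gap when both conjugates are computed over the feasible set itself, provided this set is convex. We determine all closed subsets of $R^n$ on which the same dual is exact for every convex $f$ and concave $g$ that are finite on the convex hull of the set. They are the closed sets which contain their Radon points. Each is built by two operations from collinear sets, pinwheels and capped convex bodies. The connected ones are convex. The finite ones are exactly the point sets having a unique triangulation that uses all the points, so these are classified in every dimension. This extends Eppstein's planar classification.

## 1. Introduction

Let $f$ be convex and $g$ concave, both finite on the convex hull of a set $A\subset R^n$, and let $f_A^*$, $g_A^*$ be their conjugates computed over $A$ only. Ben-Tal [1, Example 2] noted that

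$$(+)\qquad \inf_A\,(f-g)=\max\,(g_A^*-f_A^*)$$

needs no regularity condition when $A$ is convex. Both sides make sense for any $A$, and the right side is then a Lagrangean decomposition bound in the sense of [6]. For lattice sets, exact duality is usually obtained by restricting the functions; see [8].

We leave the functions unrestricted and ask: *for which closed sets $A$ does $(+)$ hold for every pair $f,g$?* We call them Fenchel sets. They need not be convex. The vertices of a square together with its center form one, and so does a closed disc together with one exterior point.

Section 2 shows that a closed set is a Fenchel set exactly when it contains its Radon points. Section 3 constructs such sets. Section 4 proves the main result, that the constructions give all of them. Section 5 applies this to connected sets, discrete sets, triangulations and iterated Radon points.

The closest earlier work is planar and does not concern duality. Eppstein [3, section 5] listed the finite planar sets with a unique triangulation; his exceptional six-point set is our smallest pinwheel. Klein and Kutz [7], and Grüne and Kamali [5], proved that repeatedly adding segment crossings to a finite planar set either terminates or gives a set dense in some region. The region in [5] is cut out by half-planes omitting at most one point, as our capped bodies are. Corollaries 2.3 and 2.4 extend the classification and this dichotomy to all dimensions. We know of no earlier classification beyond the plane.

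Our terminology follows Rockafellar [10]. We also write

- $[a,b]$, $(a,b)$ for closed and open segments,
- $S\setminus a$ for $S\setminus\{a\}$,
- $\dim S$ for the dimension of $\operatorname{aff}S$.

A *flat* is an affine set.

## 2. Fenchel's Duality on a closed set

Let $A\subset R^n$ be nonempty. Let $\Phi(A)$ be the set of pairs $(f,g)$ of real-valued functions on $\operatorname{conv}A$ with $f$ convex and $g$ concave. Put

$$f_A^*(x^*)=\sup_{x\in A}(\langle x^*,x\rangle-f(x)),\qquad g_A^*(x^*)=\inf_{x\in A}(\langle x^*,x\rangle-g(x)).$$

Then $g_A^*(x^*)-f_A^*(x^*)\le\inf_A(f-g)$ for every $x^*$. Computing either conjugate over a larger set can only lower the left side. Hence, if the dual in $(+)$ has a gap, so does every restricted dual of the kind considered in [1].

A nonempty closed set $A$ is a **Fenchel set** if $(+)$ holds for all $(f,g)\in\Phi(A)$.

**Example 1**

Let $A=\{(\pm1,0),(0,\pm1)\}$, $f(x,y)=|y|$ and $g(x,y)=-|x|$. Then $f-g=1$ on $A$, whereas $f_A^*\ge0\ge g_A^*$. So there is a gap. By the next theorem, adding the origin to $A$ removes the gap for every pair of functions.

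A *circuit* is a minimal affinely dependent set. The signs of its dependency split it into two parts $S,T$. Their convex hulls meet in a single point, the *Radon point* of the circuit. Let $\operatorname{Rad}A$ be the set of Radon points of the circuits contained in $A$.

**Theorem 1**

For a nonempty closed set $A\subset R^n$ the following are equivalent.

(a) $A$ is a Fenchel set.

(b) $\inf_A(f-g)=\sup(g_A^*-f_A^*)$ whenever $f$ and $-g$ are polyhedral convex functions finite on $R^n$.

(c) $\operatorname{Rad}A\subset A$.

(d) For all finite $S,T\subset A$, every vertex of $\operatorname{conv}S\cap\operatorname{conv}T$ belongs to $A$.

**Proof**

Clearly (a) implies (b).

(b)⇒(c). Suppose a circuit with parts $S,T$ has Radon point $z\notin A$. Let $f$ and $-g$ be the distances, in the maximum norm, to $\operatorname{conv}S$ and $\operatorname{conv}T$. The function $f-g$ is continuous and coercive, and it vanishes only at $z$. As $A$ is closed, $\inf_A(f-g)>0$. But for every $x^*$,

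$$f_A^*(x^*)\ge\max_{s\in S}\langle x^*,s\rangle\ge\langle x^*,z\rangle\ge\min_{t\in T}\langle x^*,t\rangle\ge g_A^*(x^*).$$

(c)⇒(d). Let $z$ be a vertex. Choose affinely independent $S'\subset S$ and $T'\subset T$ whose convex hulls have $z$ in their relative interiors. Since $z$ is a vertex, $\operatorname{aff}S'\cap\operatorname{aff}T'=\{z\}$. If $S'$ and $T'$ share a point, that point is $z$. Otherwise $S'\cup T'$ is a circuit with Radon point $z$.

(d)⇒(a). We may assume that $\alpha=\inf_A(f-g)$ is finite. Let $F$ be the convex hull of the function equal to $f$ on $A$ and $+\infty$ elsewhere. Define the concave function $G$ from $g$ in the same way. On $\operatorname{conv}A$ we have $F\ge f$ and $G\le g$, so both are proper with domain $\operatorname{conv}A$. Moreover $F^*=f_A^*$ and $G^*=g_A^*$.

For affinely independent $S,T\subset A$, let $f_S$ and $g_T$ be affine functions interpolating $f$ on $S$ and $g$ on $T$. By Carathéodory's theorem [10, Corollary 17.1.5],

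$$F(x)=\inf\{f_S(x):x\in\operatorname{conv}S\},\qquad G(x)=\sup\{g_T(x):x\in\operatorname{conv}T\}.$$

At a vertex $v$ of $\operatorname{conv}S\cap\operatorname{conv}T$, convexity and (d) give

$$f_S(v)-g_T(v)\ge f(v)-g(v)\ge\alpha .$$

Since $f_S-g_T$ is affine, it is at least $\alpha$ on the whole polytope. Hence $F-G\ge\alpha$ on $\operatorname{conv}A$. The two domains coincide, so Fenchel's Duality Theorem [10, Theorem 31.1] gives an $x^*$ with $G^*(x^*)-F^*(x^*)\ge\alpha$. □

**Remark**

The deduction of $(+)$ from (c) did not use the closedness of $A$.

## 3. Construction of Fenchel sets

From now on we identify $R^n$ with the hyperplane $x_{n+1}=1$ of $R^{n+1}$, and write $\operatorname{lin}S$ for the linear span of $S$. Affine dependencies thus become linear ones. Every dependency is a linear combination of dependencies of circuits.

A set $A=A_1\cup A_2$ is the **join** of the nonempty sets $A_1,A_2$ if $\operatorname{lin}A_1\cap\operatorname{lin}A_2=\{0\}$. If $A$ is closed, so is each $A_i=A\cap\operatorname{aff}A_i$.

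Let $B$ be closed and $b\in B$. Let $P$ be an affinely independent set of at least two points such that

$$(1)\qquad b\in\operatorname{ri}\operatorname{conv}P,\qquad \operatorname{aff}P\cap\operatorname{aff}B=\{b\}.$$

We call $B\cup P$ a **budding** of $B$. If $b$ is both isolated in $B$ and an extreme point of $\operatorname{conv}B$, we also call $(B\setminus b)\cup P$ a budding of $B$. Either operation raises the dimension by $|P|-1$.

**Proposition 1**

(i) A join of closed sets is a Fenchel set if and only if both parts are.

(ii) Under (1), $B\cup P$ is a Fenchel set if and only if $B$ is.

(iii) Under (1), with $b$ isolated in $B$, the set $(B\setminus b)\cup P$ is a Fenchel set if and only if $B$ is one and $b$ is an extreme point of $\operatorname{conv}B$.

**Proof**

Every circuit of a join lies in one part, which gives (i).

By (1), $\operatorname{lin}P\cap\operatorname{lin}B$ is spanned by $b$. So in any dependency on $B\cup P$, the coefficients on $P$ are proportional to the barycentric coordinates of $b$. The circuits of $B\cup P$ are therefore $P\cup\{b\}$, the circuits of $B$, and the circuits of $B$ through $b$ with $b$ replaced by $P$. This replacement does not move the Radon point. Thus

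$$\operatorname{Rad}(B\cup P)=\operatorname{Rad}B\cup\{b\},\qquad \operatorname{Rad}((B\setminus b)\cup P)=\operatorname{Rad}B .$$

The set $\operatorname{Rad}B$ misses $P$, and it contains $b$ exactly when $b$ is not extreme in $\operatorname{conv}B$. Now apply Theorem 1. □

A **core** is a set of one of the following three kinds.

**(I)** A nonempty closed subset of a line.

**(II)** A *pinwheel* $\{v_1,\dots,v_r,p_1,\dots,p_r\}$, $r\ge3$. Here $v_1,\dots,v_r$ are affinely independent and, with indices modulo $r$,
$$p_i=(1+t_i)v_i-t_iv_{i-1},\qquad t_i>0 .$$

**(III)** A *capped body*. This is a closed set $A$ of dimension at least 2 containing a convex set $K$ with $\operatorname{aff}K=\operatorname{aff}A$, where $K$ is an intersection of closed half-spaces of $\operatorname{aff}A$, each omitting at most one point of $A$.

We allow $K=\operatorname{aff}A$, so every closed convex set of dimension at least 2 is a capped body. So is a closed disc with finitely many exterior points, no two of which lie strictly beyond the same tangent. The name refers to the classical cap bodies [2].

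**Proposition 2**

Every core is a Fenchel set.

**Proof**

(I) A circuit consists of three points, and the middle one is its Radon point.

(II) Without $p_j$, the pinwheel arises from $\{v_{j-1}\}$ by budding $\{p_i,v_{i-1}\}$ at $v_i$, for $i=j-1,j-2,\dots,j-r+1$. By Proposition 1, we need only consider a circuit containing every $p_i$. Its dependency is

$$\sum_i c_i\,(p_i+t_iv_{i-1}-(1+t_i)v_i)=0,\qquad c_i\ne0 .$$

The circuit has at most $r+1$ points, so $t_{i+1}c_{i+1}=(1+t_i)c_i$ for all $i$ with at most one exception. Hence all $c_i$ have the same sign. The other part of the circuit is then a single $v_j$, which is the Radon point.

(III) A Radon point outside $K$ lies outside one of the given half-spaces. Each of the two disjoint parts of its circuit then has a point outside that half-space, which is impossible. □

## 4. Characterization of Fenchel sets

**Theorem 2**

A nonempty closed subset of $R^n$ is a Fenchel set if and only if it can be built from cores by finitely many joins and buddings.

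Sufficiency is contained in Propositions 1 and 2. For necessity, call a Fenchel set *reducible* if it is a join or a budding. Its constituents are then Fenchel sets of lower dimension. By induction, it suffices to prove that every irreducible Fenchel set is a core.

We shall use the following test.

**(R)** A Fenchel set $A$ is reducible if it contains an affinely independent set $P$, $|P|\ge2$, such that (1) holds for some point $b$ and $B=(A\setminus P)\cup\{b\}$.

Indeed, $A\setminus P=A\cap\operatorname{aff}B$ is closed. If $b\notin A$, then $b$ is therefore isolated in $B$, and it is extreme by Proposition 1(iii).

### Finite sets

In this subsection $A$ is a finite Fenchel set. A *cell* is a nonempty affinely independent set $\sigma\subset A$ with $A\cap\operatorname{conv}\sigma=\sigma$. For a cell $\sigma$ and any $S\subset A$,

$$(2)\qquad \operatorname{conv}S\cap\operatorname{ri}\operatorname{conv}\sigma\ne\emptyset\ \Longrightarrow\ \sigma\subset\operatorname{conv}S .$$

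To see this, note that the vertices of $\operatorname{conv}S\cap\operatorname{conv}\sigma$ belong to $\sigma$, by Theorem 1(d). A relative interior point of the simplex requires all of $\sigma$.

A pair $(P,b)$ is *elementary* if $P\subset A$ is affinely independent, $|P|\ge2$, $b\in\operatorname{ri}\operatorname{conv}P$ and $A\cap\operatorname{conv}P=P\cup\{b\}$. We call $P$ a *block* and $b$ its *center*. The expression of $b$ as a convex combination of $P$ is an *elementary dependency*.

The first lemma is an analogue of Reid's description of a fan near an extremal relation [9].

**Lemma 1**

Let $(P,b)$ be elementary and $a\in P$. Let $d\in A\setminus a$, and suppose no point of $A$ lies strictly between $b$ and $d$; the case $d=b$ is allowed. Then $\{b,d\}\cup(P\setminus a)$ is a cell.

**Proof**

This is clear if $d\in P\cup\{b\}$. Otherwise $\{b,d\}$ is a cell and $d\notin\operatorname{aff}P$. For if $d\in\operatorname{aff}P$, then $(b,d)$ meets $\operatorname{conv}P$, and (2) puts $d$ in $\operatorname{conv}P$. So the set in question is affinely independent.

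It remains to show that $\operatorname{conv}(P\cup\{d\})$ contains no point $t\in A$ outside $P\cup\{b,d\}$. Such a point has the form $t=\theta d+(1-\theta)y$, with $y\in\operatorname{conv}P$ and $0<\theta<1$. For small $\varepsilon>0$,

$$b+\varepsilon\theta(d-b)=\varepsilon t+(1-\varepsilon)y',$$

where $y'\in\operatorname{aff}P$ is close to $b$ and hence lies in $\operatorname{conv}P$. By (2), $d\in\operatorname{conv}(P\cup\{t\})$. This is impossible, since $t$ is nearer to $\operatorname{aff}P$ than $d$ is. □

**Lemma 2**

Let $(P,b)$ and $(Q,c)$ be distinct elementary pairs, and let $a\in P\cap Q$. Then $a$ lies strictly between $b$ and $c$, and $(\{b,c\},a)$ is elementary. No point lies in three blocks.

**Proof**

Write $b=(1-\beta)a+\beta x$ and $c=(1-\gamma)a+\gamma y$. Here $0<\beta,\gamma<1$, $x\in\operatorname{ri}\operatorname{conv}(P\setminus a)$ and $y\in\operatorname{ri}\operatorname{conv}(Q\setminus a)$. Then

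$$(3)\qquad y-b=\frac1\gamma(c-b)+\frac{(1-\gamma)\beta}{\gamma(1-\beta)}(x-b).$$

Suppose $a$ is not strictly between $b$ and $c$. Let $d$ be the first point of $A$ after $b$ on $[b,c]$, or $d=b$ if $b=c$. Then $d\ne a$, so $\sigma=\{b,d\}\cup(P\setminus a)$ is a cell by Lemma 1. By (3), $b+\varepsilon(y-b)\in\operatorname{ri}\operatorname{conv}\sigma$ for small $\varepsilon>0$. This point also lies in $\operatorname{conv}(\{b\}\cup(Q\setminus a))$. By (2) and symmetry,

$$P\setminus a\subset\operatorname{conv}(\{b\}\cup(Q\setminus a)),\qquad Q\setminus a\subset\operatorname{conv}(\{c\}\cup(P\setminus a)).$$

Neither $b$ nor $c$ is an extreme point of $\operatorname{conv}(P\cup Q)$. The two inclusions therefore place every extreme point in $P\cap Q$. By affine independence $P=Q$, and then $b=c$. This is a contradiction.

The segments $(a,b)$ and $(a,c)$ contain no point of $A$, so $(\{b,c\},a)$ is elementary. Finally, $a$ cannot lie between each two of three centers. □

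**Lemma 3**

The elementary dependencies span all dependencies on $A$.

**Proof**

Let $S\subset A$ be affinely independent. We first show that every $b\in(A\cap\operatorname{conv}S)\setminus S$ is the center of a block contained in $\operatorname{conv}S$.

Among the affinely independent sets $P\subset(A\cap\operatorname{conv}S)\setminus b$ with $b\in\operatorname{ri}\operatorname{conv}P$, choose one minimizing $|A\cap\operatorname{conv}P|$. Suppose $\operatorname{conv}P$ contains a point $t\in A$ outside $P\cup\{b\}$. Then $b\in\operatorname{conv}(\{t\}\cup(P\setminus p))$ for some $p\in P$. This hull omits $p$, contradicting minimality. So $(P,b)$ is elementary.

Now let $\varphi:A\to R$ annihilate every elementary dependency. We claim that $\varphi$ is affine on $A\cap\operatorname{conv}S$. Subtracting an affine function, assume $\varphi=0$ on $S$. If the maximum of $\varphi$ on $A\cap\operatorname{conv}S$ is positive, take an extreme point $b$ of the convex hull of the maximizers. It is the center of a block in $\operatorname{conv}S$, and all points of that block must be maximizers. This contradicts extremality. The same argument applies to $-\varphi$, which proves the claim.

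Apply the claim to both parts of a circuit, and evaluate $\varphi$ at the Radon point, which lies in $A$. It follows that $\varphi$ annihilates the dependency of the circuit. Hence it annihilates all dependencies. □

**Proposition 3**

A finite irreducible Fenchel set is collinear or is a pinwheel.

**Proof**

If there is no elementary pair, $A$ is affinely independent by Lemma 3, and irreducibility makes it a single point. Assume there is one. Call a point *free* if it is not a center. By Lemma 2, a free point lies in at most one block.

*Step 1: each block has at most one free point.* Suppose $Q$ consists of two free points of a block $P$ with center $b$. Let $q\in\operatorname{ri}\operatorname{conv}Q$ have weights proportional to those of $Q$ in the expression of $b$. Then $q\in\operatorname{aff}(A\setminus Q)$. By Lemma 3, the coefficients on $Q$ of every dependency are proportional to these weights. Hence $\operatorname{aff}Q\cap\operatorname{aff}(A\setminus Q)=\{q\}$, and $A$ is reducible by (R). This proves the assertion. In particular, every block contains a center.

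*Step 2: a directed graph.* For centers $u,v$, draw an arrow $u\to v$ if $u$ lies in a block with center $v$. There are no loops, and every center receives an arrow. Lemma 2 gives the following property.

$(*)$ A center $u$ sends at most two arrows. If it lies in two blocks, it sends arrows to two centers $v,v'$ with $u\in(v,v')$, and both $v\to u$ and $v'\to u$.

Let $Z$ be a strongly connected component which no arrow enters. It has at least two elements, so each $u\in Z$ sends an arrow within $Z$. If $u$ sends a second arrow, its head also lies in $Z$, by $(*)$. So no arrow leaves $Z$.

Let $A_0$ be the union of $Z$ and the blocks with centers in $Z$. The only centers in $A_0$ are those of $Z$. If $(P,b)$ is elementary and $b\notin Z$, then $P\cup\{b\}$ misses $A_0$, because no arrow leaves $Z$ and a free point lies in at most one block. By Lemma 3, $\operatorname{lin}A_0\cap\operatorname{lin}(A\setminus A_0)=\{0\}$. As $A$ is not a join, $A=A_0$. Thus the graph is strongly connected, and every point of $A$ is a center or lies in a block.

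*Step 3: some point lies in two blocks.* Let $L$ be the line through this point and the centers of the two blocks. Let $W$ be the set of centers $u\in L$ such that $u\to v\to u$ for some $v\in L$. By $(*)$, $W$ is nonempty and no arrow leaves $W$. So all centers lie on $L$. By Step 1, an elementary dependency involves at most one other point, which must then lie on $L$ too. Hence $A\subset L$.

*Step 4: the blocks are disjoint.* Each center sends at most one arrow, so the graph is a cycle $v_1\to\dots\to v_r\to v_1$, $r\ge2$. A block with center $v_i$ contains $v_{i-1}$ and no other center. It is therefore unique and equals $\{v_{i-1},p_i\}$, with the $p_i$ free and distinct. By Lemma 3, every nonzero dependency involves some $p_i$. So the $v_i$ are affinely independent. Thus $A$ is collinear if $r=2$ and is a pinwheel if $r\ge3$. □

### Rigid flats

Now let $A$ be any Fenchel set and $E$ a flat. A *circuit modulo $E$* is a minimal set $C\subset A\setminus E$ that is linearly dependent modulo $\operatorname{lin}E$. It carries a relation

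$$\sum_{a\in C}c_a\,a=w\in\operatorname{lin}E,$$

which has nonzero coefficients and is unique up to a factor. The circuit is *positive* if the coefficients all have one sign, and *mixed* otherwise. Call $E$ **rigid** if $w=0$ for every mixed circuit modulo $E$.

**Lemma 4**

If a rigid flat meets $A$ and is properly contained in $\operatorname{aff}A$, then $A$ is reducible.

**Proof**

Choose such a flat $E$ of largest dimension. If there is no positive circuit modulo $E$, then $\operatorname{lin}(A\setminus E)\cap\operatorname{lin}E=\{0\}$, and $A$ is a join.

Otherwise let $P$ be any positive circuit. Normalize its relation as $\sum\alpha_pp=b$, with $\alpha_p>0$ and $\sum\alpha_p=1$. Then $b\in E$, the set $P$ is affinely independent, and $\operatorname{aff}P\cap E=\{b\}$.

Put $E_1=\operatorname{aff}(E\cup P)$. Every $w\in\operatorname{lin}E_1$ is congruent modulo $\operatorname{lin}E$ to some $\sum\gamma_pp$. By adding multiples of $\alpha$ we obtain two such coefficient vectors $\gamma^+\ge0$ and $\gamma^-\le0$, each with a zero entry. Their supports are independent modulo $\operatorname{lin}E$.

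We claim that $E_1$ is rigid. Let $C$ be a mixed circuit modulo $E_1$, with right side $w$. Both $C\cup\operatorname{supp}\gamma^+$ and $C\cup\operatorname{supp}\gamma^-$ are mixed circuits modulo $E$. Rigidity of $E$ gives

$$w=\sum\gamma_p^+p=\sum\gamma_p^-p .$$

As $P$ is independent, $\gamma^+=\gamma^-=0$, and so $w=0$. By the choice of $E$, it follows that $E_1=\operatorname{aff}A$.

Let $q\in A\setminus(E\cup P)$, and form $\gamma^\pm$ for $w=q$. Then $\{q\}\cup\operatorname{supp}\gamma^+$ is a mixed circuit, so $q=\sum\gamma_p^+p\in\operatorname{conv}P$. This proves $A\setminus E\subset\operatorname{conv}P$ for every positive circuit $P$. All positive circuits therefore have the same convex hull, and so they coincide. But $\{q\}\cup\operatorname{supp}\gamma^-$ is a positive circuit different from $P$. Hence no such $q$ exists. Thus $A\setminus E=P$, and (R) applies. □

For a vector $v\in R^{n+1}$ with positive last coordinate, let $\pi(v)$ be the point of $R^n$ on its ray.

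Suppose $E$ is not rigid. Then some mixed circuit $C$ has a relation $s-t=w\ne0$, where $s$ and $t$ are positive combinations of its two parts. Note that $s\notin\operatorname{lin}E$. If $x,y$ are positive multiples of two distinct points of $A\cap E$, then

$$(4)\qquad y-x=w\ \Longrightarrow\ \pi(s+x)\in A .$$

Indeed, $s+x=t+y$ is the only dependency, up to a factor, on $C\cup\{\pi(x),\pi(y)\}$. So this set is a circuit with Radon point $\pi(s+x)$.

**Lemma 5**

Suppose $A$ contains a nondegenerate segment. Let $E$ be a flat of largest dimension in which $A\cap E$ has nonempty interior. Then $E$ is rigid.

**Proof**

Suppose not. Let $U\subset\operatorname{lin}E$ be the open cone over an open ball of $E$ contained in $A$. Since $\dim E\ge1$, the set of $x\in U$ with $x+w\in U$ and $x$ not a multiple of $w$ is open. It is nonempty, as we may take $x$ large. By (4), the corresponding points $\pi(s+x)$ belong to $A$. They fill an open subset of a flat of dimension $\dim E+1$, a contradiction. □

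The next lemma is of the same nature as the planar density theorems [5], [7]. We give a direct proof.

**Lemma 6**

If $A$ contains no nondegenerate segment, every line containing infinitely many points of $A$ is rigid.

**Proof**

Suppose such a line $E$ is not rigid. In the plane $\operatorname{lin}E$, three points of $A\cap E$ lie strictly on one side of the line spanned by $w$. Rescale them by positive factors to vectors

$$x_1,\qquad x_2=x_1+\tau_2w,\qquad x_3=x_1+\tau_3w,\qquad 0<\tau_2<\tau_3 .$$

Let $\Gamma$ be the set of $v\in s+\operatorname{lin}E$ with positive last coordinate and $\pi(v)\in A$. By (4), $\Gamma$ contains $s+x_1/\tau_3$ and $s+x_1/\tau_2$. Choose affine coordinates on $s+\operatorname{lin}E$ in which these two points are $(0,0)$ and $(1,0)$, and in which $x_1,x_2,x_3$ have the directions $(1,0),(1,1),(0,1)$. We work in the nonnegative quadrant, on which $\pi$ is defined and injective.

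Consider segments joining points of $\Gamma$, and rays from points of $\Gamma$ in these three directions. The map $\pi$ sends each of them into a segment with endpoints in $A$. By Theorem 1(d), the intersection point of two nonparallel ones belongs to $\Gamma$.

Let $\Pi(r,h)$ be the statement that $(r,r)$ and $(r+h,r)$ belong to $\Gamma$. Assume it holds, with $r\ge0$ and $h>0$.

- The diagonal ray from $(r,r)$ meets the vertical ray from $(r+h,r)$ at $(r+h,r+h)$.
- The horizontal ray from this new point meets the diagonal ray from $(r+h,r)$ at $(r+2h,r+h)$. Hence $\Pi(r+h,h)$ holds. Repeating the step gives $(r+2h,r+2h)\in\Gamma$.
- The segment from $(r+h,r)$ to $(r+2h,r+2h)$ meets the horizontal ray from $(r+h,r+h)$ at $(r+\frac32h,r+h)$. Hence $\Pi(r+h,h/2)$ holds.

Starting from $\Pi(0,1)$, we obtain $\Pi(2-2^{1-j},2^{-j})$ for every $j\ge0$. Consequently $(r,r)\in\Gamma$ for all dyadic $r\ge2$. Since $A$ is closed, it contains a nondegenerate segment. This is a contradiction. □

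### Infinite sets

The Ramsey argument in the next proof goes back to Erdős and Szekeres [4].

**Lemma 7**

An infinite Fenchel set has infinitely many points on some line.

**Proof**

Let $E$ be a flat of least dimension $k$ containing infinitely many points of $A$, and suppose $k\ge2$. Each proper subflat contains only finitely many. We can therefore choose an infinite subset of $A\cap E$ in which every $k+1$ points are affinely independent. Any $k+2$ of its points form a circuit. Call such a circuit *crossing* if both parts have at least two points.

Any $k+3$ of these points contain a crossing circuit. To see this, rotate a circuit dependency to its negative within the two-dimensional space of dependencies. Coefficients vanish one at a time, so the number of positive coefficients changes by at most one between consecutive circuits. This number passes from some $j$ to $k+2-j$. Since $k\ge2$, it cannot take only the values $1$ and $k+1$.

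By Ramsey's theorem, there is an infinite subset all of whose circuits are crossing. Fix $k+1$ of its points. Infinitely many further points $x$ form with them a circuit with parts $S_0\cup\{x\}$ and $T$, for the same $S_0$ and $T$. Here $|T|\le k$ and $|S_0|\le k-1$.

The Radon points lie in $A\cap\operatorname{aff}T$, which is finite. So infinitely many $x$ give the same Radon point $z$. All of these $x$ lie in the proper subflat $\operatorname{aff}(S_0\cup\{z\})$, a contradiction. □

**Lemma 8**

A Fenchel set $A$ of dimension at least 2 with nonempty interior in $\operatorname{aff}A$ is a capped body.

**Proof**

We work in $\operatorname{aff}A$. Let $U$ be the interior of $A$. Take distinct $x,y\in U$ and $0<\theta<1$. For a small vector $e$ not parallel to $y-x$, the segments $[x,y]$ and $[x+\theta e,\,y-(1-\theta)e]$ cross at $(1-\theta)x+\theta y$. By Theorem 1(d), the open set $(1-\theta)U+\theta U$ is contained in $A$. So $U$ is convex.

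The closure $K\subset A$ of $U$ is the intersection of its tangent half-spaces [10, Theorem 18.8]. These are the half-spaces bounded by the unique supporting hyperplane at some boundary point $x$ of $K$.

Suppose such a half-space omits two points $p,q\in A$. The ray from $x$ in the direction $x-p$ meets $U$. Otherwise, separating it from $U$ would give a second supporting hyperplane at $x$. Hence $x$ belongs to the open set $\bigcup_{u\in U}(p,u)$, and likewise to $\bigcup_{u\in U}(q,u)$.

Every point near $x$ and off the line through $p$ and $q$ is therefore the crossing point of two segments with endpoints in $A$. As $A$ is closed, $x\in U$. This is impossible for a boundary point of $K$. □

**Proof of Theorem 2**

Let $A$ be an irreducible Fenchel set. If it is finite, Proposition 3 applies.

If $A$ contains a nondegenerate segment, the flat of Lemma 5 is rigid, and it equals $\operatorname{aff}A$ by Lemma 4. So $A$ is collinear or, by Lemma 8, a capped body.

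If $A$ is infinite and contains no such segment, Lemmas 7 and 6 give a rigid line meeting $A$ in infinitely many points. By Lemma 4, this line contains $A$. □

## 5. Some related results

### A converse to Ben-Tal's example

**Corollary 2.1**

Every connected component of a Fenchel set is convex. In particular, a nonempty closed connected set $A$ satisfies $(+)$ for all $(f,g)\in\Phi(A)$ if and only if it is convex.

**Proof**

The assertion about components is clear for cores (I) and (II). In a capped body, a point outside $K$ is the only point of $A$ in some open half-space, so it is isolated. The parts of a join are disjoint closed sets, and a budding adds or removes only isolated points. □

### The size of a discrete Fenchel set

**Corollary 2.2**

Let $A\subset R^n$, $n\ge1$, be a Fenchel set containing no two-dimensional convex set. Then $\operatorname{conv}A$ has at most $2n$ extreme points. For some $m\le(n+1)/2$, the set $A$ is a union of $m$ collinear sets and at most $2(n+1)-4m$ further points. If no line contains more than $k$ points of $A$, where $k\ge4$, then

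$$|A|\le k(n+1)/2 .$$

**Proof**

No capped body occurs in the construction of $A$. We follow the construction with $d=\dim A$ in place of $n$, and with $\max(2d,1)$ as the bound on extreme points.

The first two assertions hold for a point, a collinear set and a pinwheel. They pass to joins, since $d+1$ is additive. A budding with $|P|=j$ raises $d$ by $j-1$ and adds $j\le2(j-1)$ points. Afterwards $b$ is not an extreme point, which covers the case $B=\{b\}$. Finally,

$$km+2(n+1)-4m\le k(n+1)/2 .\qquad\square$$

The vertices of a cross-polytope with its center attain the bound $2n$. The bound on $|A|$ is attained by pinwheels for $k=4$ and $n\ge2$, and by joins of collinear sets for every $k\ge4$ and odd $n$. In particular, for $k\ge4$, any subset of the grid $\{1,\dots,k\}^n$ with more than $k(n+1)/2$ points has a duality gap for some polyhedral pair $f,g$.

### Point sets with a unique triangulation

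**Corollary 2.3**

For a nonempty finite set $A\subset R^n$ the following are equivalent.

(a) $\operatorname{conv}A$ has exactly one triangulation with vertex set $A$.

(b) $A$ is a Fenchel set.

(c) $A$ is built from finite collinear sets and pinwheels by joins and buddings.

**Proof**

Theorem 2 gives (b)⇔(c).

Assume (b), and take a triangulation with vertex set $A$. Its simplices are cells. Conversely, the relative interior of any cell meets that of one of its simplices, and the two coincide by (2). So the triangulation consists of all the cells, which proves (a).

Assume (a), and let $S\subset A$. Triangulate $\operatorname{conv}S$ with vertex set $A\cap\operatorname{conv}S$. Insert the remaining points of $A$ one at a time, by coning if the point is outside the current hull and by stellar subdivision otherwise. No simplex in $\operatorname{conv}S$ is destroyed. Thus every $\operatorname{conv}S$ is a union of simplices of the unique triangulation. So is every $\operatorname{conv}S\cap\operatorname{conv}T$, and Theorem 1(d) follows. □

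For $n=2$ this is Eppstein's list [3].

### Iterated Radon points

**Corollary 2.4**

Let $X\subset R^n$ be finite and nonempty, and let $X^\infty$ be the smallest set containing $X$ and all of its own Radon points. Either $X^\infty$ is finite, or its closure contains a two-dimensional convex set.

**Proof**

By the remark after Theorem 1, $(+)$ holds on $X^\infty$. For $f,g$ finite on $R^n$, neither side changes when we pass to the closure $A$ of $X^\infty$. So $A$ satisfies Theorem 1(b) and is a Fenchel set.

Suppose $A$ contains no two-dimensional convex set. Then it is built from cores (I) and (II). We claim that every finite subset of such a set lies in a finite Fenchel subset. This is clear for these cores, and it passes to joins. For a budding of $B$, take a finite Fenchel subset of $B$ containing $b$ and the given points outside $P$, and perform the same budding on it. This proves the claim. Applied to $X$, it shows that $X^\infty$ is finite. □

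For $n=2$ this is Theorem 1 of Klein and Kutz [7].

## REFERENCES

(1) Ben-Tal, A., "Strong Fenchel Duality," Research Report CCS 200, Center for Cybernetic Studies, The University of Texas, Austin, 1974.

(2) Bonnesen, T. and Fenchel, W., *Theorie der konvexen Körper*, Springer, Berlin, 1934.

(3) Eppstein, D., "Happy Endings for Flip Graphs," *Journal of Computational Geometry* 1 (2010), 3–28; arXiv:cs/0610092.

(4) Erdős, P. and Szekeres, G., "A Combinatorial Problem in Geometry," *Compositio Mathematica* 2 (1935), 463–470.

(5) Grüne, A. and Kamali, S., "On the Density of Iterated Line Segment Intersections," *Computational Geometry* 40 (2008), 23–36.

(6) Guignard, M. and Kim, S., "Lagrangean Decomposition: A Model Yielding Stronger Lagrangean Bounds," *Mathematical Programming* 39 (1987), 215–228.

(7) Klein, R. and Kutz, M., "The Density of Iterated Crossing Points and a Gap Result for Triangulations of Finite Point Sets," 2006; arXiv:cs/0601033.

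(8) Murota, K., *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

(9) Reid, M., "Decomposition of Toric Morphisms," *Arithmetic and Geometry*, Vol. II, Birkhäuser, Boston, 1983, 395–418.

(10) Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
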